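# An Elementary Convergence Proof for Nonmonotone Derivative-Free Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of García-Palomares, González-Castaño and Burguillo-Rial (2006) for nonmonotone derivative-free search. The objective $f(\cdot)$ is bounded below, the sets of search directions converge to a set $D$, and the forcing function and reference values satisfy the original assumptions. Let $x$ be a limit point of blocked iterates. If $f(\cdot)$ is convex around $x$, its directional derivatives at $x$ are nonnegative along $D$. If $f(\cdot)$ is strictly differentiable at $x$ and $D$ positively spans the space, then $\nabla f(x)=0$. One inequality between difference quotients gives both statements, with no generalized derivatives, subgradients or Lipschitz estimates. The same inequality covers the sum of a convex and a strictly differentiable function, and also the population version of the algorithm when its expansion factors are bounded.

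**Key words:** Convexity, Derivative-free, Direct search, Nonmonotone

## 1. Introduction

This paper proves, directly from the definitions, the main result (Theorem 2) of García-Palomares, González-Castaño and Burguillo-Rial (2006), called the *CGLS paper* below. The result concerns a search method that minimizes $f(\cdot):\mathbb R^n\to\mathbb R$ from function values alone. Given a finite set $D$ of unit vectors that positively spans $\mathbb R^n$, the method seeks points that satisfy the following condition.

**ZONC** (zero-order necessary condition): $f'(x,d)\ge 0$ for all $d\in D$, where
$$f'(x,d)=\lim_{\lambda\downarrow0}\frac{f(x+\lambda d)-f(x)}{\lambda}.$$

The first-order condition $\nabla f(x)=0$ is sought where $f(\cdot)$ is *strictly differentiable*. For a function $h(\cdot)$ at a point $x$, this means that there is a vector $\nabla h(x)$ such that, for unit vectors $u$ and $d$,
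$$\frac{h(y+\tau u)-h(y)}{\tau}\to\nabla h(x)^Td\qquad\text{as } y\to x,\ u\to d,\ \tau\downarrow0. \tag{1}$$

The difficulty lies in the convex case. A failed search bounds from below a difference quotient whose base point, direction and step all vary. Such quotients need not converge to $f'(x,d)$, as $f(x)=|x|$ shows at the origin. The usual remedy is to pass to Clarke's generalized derivative and then show that it equals the ordinary one.

We lengthen the step instead. For a convex function, a lower bound on the slope of a short chord also bounds the slope of every longer chord on the same ray. The vanishing step can therefore be replaced by a fixed one, and then continuity alone gives the limit.

Section 2 reviews the known arguments, states the algorithm and proves the theorem. Section 3 treats the population algorithm. Section 4 compares the proofs.

Our notation follows the CGLS paper. We write $D_i\to D$ when every $d\in D$ is the limit of vectors $d_i\in D_i$. We use two textbook properties of a function $g(\cdot)$ that is convex on an open ball $B$, and include their proofs.

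*Chord slopes are nondecreasing.* If $y,\,y+\lambda u\in B$ and $0<\tau\le\lambda$, then
$$\frac{g(y+\tau u)-g(y)}{\tau}\le\frac{g(y+\lambda u)-g(y)}{\lambda}. \tag{2}$$
This is the definition of convexity with weights $1-\tau/\lambda$ and $\tau/\lambda$.

*The function is continuous on $B$.* Take a closed cube $y+C\subset B$ centered at $y$. By convexity, $g(\cdot)-g(y)$ is bounded above on the cube by its largest value $\kappa$ at a vertex. For $z\in C$ and $0<\theta\le1$, (2) bounds both numbers $g(y\pm\theta z)-g(y)$ above by $\theta\kappa$. Their sum is nonnegative by convexity, so $|g(y+\theta z)-g(y)|\le\theta\kappa$.

## 2. Local Search

A convergence proof for this kind of method has two parts. It shows that the step sizes vanish, and it takes a limit in the inequalities given by failed searches. The closest earlier arguments are the following.

**Reduction to the monotone theory.** The CGLS paper proves the first part as its Lemma 1. For the second part it refers to three theorems, a lemma and a comment in García-Palomares and Rodríguez (2002).

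**Generalized derivatives.** Audet and Dennis (2003) show that the Clarke derivative $f^\circ(x,d)$ of a locally Lipschitz function is nonnegative along the relevant limit directions; see also Dzahini et al. (2024, Lemma 2.3). García-Palomares (2019) obtains Clarke stationarity for nonmonotone methods. This is the shortest earlier route that we know for the second part. To reach the CGLS theorem, one must add that convex functions and strictly differentiable functions are locally Lipschitz and satisfy $f^\circ=f'$ (Clarke, 1983, Section 2.2).

**Merit functions.** For the first part, a common device adds a power of the step size to the objective value; see, for example, Palmieri et al. (2026). Ding et al. (2026) build such a function for a nonmonotone rule based on the maximum of recent values, and use it to bound the complexity on smooth problems.

**Steps of fixed length.** Freezing the step in a convex difference quotient is the classical way to prove upper semicontinuity of the directional derivative (Rockafellar, 1970, Theorem 24.5). We borrow this device and apply it directly to the failed search. Greenstein and Hallak (2026) also argue with steps bounded away from zero, but their algorithm samples those steps. Here the long step occurs only in the proof.

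Table I restates the algorithm of the CGLS paper. As usual for an asymptotic result, the stopping test is omitted. We abbreviate $\nu_i=\nu(\tau_i)$, where $\tau_i>0$ is the step size and $\nu(\cdot)$ is the forcing function.

*Table I.* Iteration $i$ of the local algorithm, with constants $0<\mu_m\le\mu_M<1\le\gamma$

| Stage | Action |
|---|---|
| Choose | A finite set $D_i$ of unit vectors, a reference value $\varphi_i$, and $\alpha_i\in[0,1]$. Put $\phi_i=f(x_i)+\alpha_i(\varphi_i-f(x_i))$. |
| Test | Is $f(x_i+\tau_id)\le\phi_i-\nu_i$ for some $d\in D_i$? |
| Yes (*successful*) | Take $x_{i+1}=x_i+\eta d$ with $\eta\ge\tau_i$ and $f(x_{i+1})\le\phi_i-\nu_i$. Take $\tau_{i+1}$ with $\nu_i\le\nu_{i+1}\le\gamma\nu_i$. |
| No (*blocked*) | Keep $x_{i+1}=x_i$. Take $\tau_{i+1}$ with $\mu_m\nu_i\le\nu_{i+1}\le\mu_M\nu_i$. |

The assumptions of the CGLS paper, with their original labels, are these.

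**A1.** The objective is bounded below, and the iterates stay in a compact set.

**A2.** Directional derivatives of the objective exist at every point.

**A3.** The finite set $D$ of unit vectors positively spans $\mathbb R^n$. At each limit point of the iterates, the objective is locally convex or strictly differentiable.

**A4.** The forcing function $\nu(\cdot):\mathbb R_+\to\mathbb R_+$ increases strictly, and $\nu(\tau)/\tau\to0$ as $\tau\downarrow0$.

**A5.** The reference values satisfy:

- (a) $\varphi_{i+1}\le\varphi_i$ for all $i$.
- (b) $f(x_i)\le\varphi_i$ for all $i$.
- (c) If infinitely many iterations succeed, there are an infinite index set $K$ and a number $p$ with the following property. Each $k\in K$ after the first admits indices $i\in K$ and $j$, with $i<j\le k$, such that $\nu_j\le\varphi_k-\varphi_{k+1}$ and at most $p$ successes occur strictly between $i$ and $k$.

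In **A5c**, the index $i$ is no later than the predecessor of $k$ in $K$. Hence at most $p$ successes occur strictly between consecutive elements of $K$.

By **A5b** we have $\phi_i\ge f(x_i)$, so every blocked iteration satisfies
$$f(x_i+\tau_id)-f(x_i)>-\nu_i\qquad\text{for all } d\in D_i. \tag{3}$$
A *limit point of blocked points* is the limit of $\{x_i\}_{i\in I}$ for some infinite set $I$ of blocked iterations.

The next lemma is Lemma 1 of the CGLS paper. We keep its idea of counting successes, and replace the argument by contradiction with one explicit bound.

**LEMMA 1.** *If $f(\cdot)$ is bounded below and **A4**, **A5** hold, then $\tau_i\to0$.*

*Proof.* Since $\nu(\cdot)$ is increasing and positive on $(0,\infty)$, it suffices to show that $\nu_l\to0$. If only finitely many iterations succeed, then $\nu_{l+1}\le\mu_M\nu_l$ for all large $l$, and we are done.

Otherwise, for large $l$, let $k$ be the last element of $K$ with $k\le l$, and take the index $j\le k$ given by **A5c**. Iterations $j,\dots,l-1$ include at most $2p+1$ successes: $p$ before $k$, one at $k$, and $p$ after $k$. Only successes can increase $\nu$, so
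$$\nu_l\le\gamma^{2p+1}\nu_j\le\gamma^{2p+1}(\varphi_k-\varphi_{k+1}). \tag{4}$$
As $l\to\infty$, also $k\to\infty$. The right side tends to zero, because the reference values are nonincreasing and bounded below by $\inf f$. □

**COROLLARY.** *Under **A1**, **A4** and **A5**, a limit point of blocked points exists.*

*Proof.* A success never decreases the positive number $\nu_i$, so Lemma 1 forces infinitely many blocked iterations. Their iterates lie in a compact set. □

**THEOREM 2** (Convergence). *Let $f(\cdot)$ be bounded below, let **A4** and **A5** hold, and let $D_i\to D$. Let $x$ be any limit point of blocked points.*

*(a) If $f(\cdot)$ is locally convex around $x$, then $f'(x,d)$ exists and is nonnegative for all $d\in D$. More generally, this holds if $f=g+h$ on an open ball $B$ around $x$, where $g(\cdot)$ is convex on $B$ and $h(\cdot)$ is strictly differentiable at $x$.*

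*(b) If $f(\cdot)$ is strictly differentiable at $x$ and $D$ positively spans $\mathbb R^n$, then $\nabla f(x)=0$.*

*Proof.* Write $f=g+h$ as in (a). The convex case is $h=0$, and the strictly differentiable case is $g=0$.

Let $x_i\to x$ along a set $I$ of blocked iterations. Let $d\in D$, and choose $d_i\in D_i$ with $d_i\to d$. Fix $\lambda>0$ with $x+\lambda d\in B$. For large $i\in I$, the points $x_i$ and $x_i+\lambda d_i$ lie in $B$, and $\tau_i\le\lambda$ by Lemma 1. Divide (3) by $\tau_i$ and apply (2) to $g(\cdot)$:
$$-\frac{\nu(\tau_i)}{\tau_i}<\frac{g(x_i+\lambda d_i)-g(x_i)}{\lambda}+\frac{h(x_i+\tau_id_i)-h(x_i)}{\tau_i}. \tag{5}$$
Let $i\to\infty$ in $I$. The three terms converge, by **A4**, by the continuity of $g(\cdot)$, and by (1), respectively. Thus
$$0\le\frac{g(x+\lambda d)-g(x)}{\lambda}+\nabla h(x)^Td. \tag{6}$$
Now let $\lambda\downarrow0$. The quotient is monotone by (2) and bounded below by (6), so it has a finite limit $g'(x,d)$. Therefore $f'(x,d)=g'(x,d)+\nabla h(x)^Td\ge0$, which proves (a).

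In case (b), inequality (6) with $g=0$ reads $\nabla f(x)^Td\ge0$ for all $d\in D$. Since $-\nabla f(x)$ is a nonnegative combination of these vectors, $-\|\nabla f(x)\|^2\ge0$. □

The hypotheses of the original theorem include those of Theorem 2, so it is recovered in full. Assumption **A2** is never used, and compactness serves only to guarantee that limit points exist.

## 3. Global Optimization Algorithm

The proof of Theorem 2 uses two facts about the algorithm: inequality (3) and $\tau_i\to0$. To treat the population algorithm of the CGLS paper, it is enough to establish these two.

That algorithm keeps a list $\mathcal P_i$ of $q$ points. Its reference value is $\varphi_i=f(x_w)$, where $x_w$ is a worst member of the list. Whatever global strategy generates the trial points, each iteration is of one of two kinds.

**Successful.** The point $x_w$ is replaced by a point $y$ with $f(y)\le f(x_w)-\nu_i$, and $\nu_{i+1}\le\gamma\nu_i$.

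**Blocked.** The list is unchanged, $\nu_{i+1}\le\mu_M\nu_i$, and the member $x_i\in\mathcal P_i$ chosen for the local search satisfies (3).

The original description allows a varying expansion factor $\gamma_i$. We assume that these factors are bounded by a constant $\gamma\ge1$.

The CGLS paper proceeds by following the maximum $\varphi_i$ through a complete renewal of the population. The sum of the function values is easier to follow, because it falls by at least $\nu_i$ at every success. Using it in the standard merit function recalled in Section 2 makes **A5** unnecessary.

**PROPOSITION 3.** *Let $f(\cdot)$ be bounded below, let **A4** hold, and let every iteration be of one of the two kinds above. Then $\sum_i\nu_i<\infty$, and hence $\tau_i\to0$.*

*Proof.* Put $\sigma_i=\sum_{y\in\mathcal P_i}f(y)+\nu_i/\gamma$. At a success, the sum falls by at least $\nu_i$ and $\nu_{i+1}/\gamma\le\nu_i$, so $\sigma_i-\sigma_{i+1}\ge\nu_i/\gamma$. At a blocked iteration, $\sigma_i-\sigma_{i+1}\ge(1-\mu_M)\nu_i/\gamma$. The second bound thus holds at every iteration. Since $\sigma_i\ge q\inf f$, summing it proves the claim. □

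**PROPOSITION 4.** *Under the hypotheses of Proposition 3, let $D_i\to D$. Then statements (a) and (b) of Theorem 2 hold at every limit point $x$ of blocked points of the population algorithm.*

*Proof.* The proof of Theorem 2 applies, with Proposition 3 in place of Lemma 1. □

A point at which the algorithm stays blocked forever is the limit of a constant sequence of blocked points. Proposition 4 therefore contains Propositions 4 and 5 of the CGLS paper.

## 4. Final Remarks

The main simplification is in the passage to the limit. Table II compares it with the route through generalized derivatives. Both routes also need vanishing step sizes, and both use positive spanning to conclude that the gradient is zero.

*Table II.* From failed searches to ZONC

| Task | Through generalized derivatives | This paper |
|---|---|---|
| Handle the moving directions $d_i$ | Prove local Lipschitz continuity for each class of functions, then replace $d_i$ by $d$ | No separate step |
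| Take the limit | Introduce $f^\circ$ and obtain $f^\circ(x,d)\ge0$ | Let $i\to\infty$ in (5) |
| Return to $f'$ | Prove $f^\circ=f'$ for each class of functions | Let $\lambda\downarrow0$ in (6) |

The individual devices are classical, and the statement for sums $g+h$ could also be derived from Clarke's calculus. The contribution is a complete proof that consists of the bound (4), the inequality (5) and two limits, and that relies on no outside theorem. We have not consulted the full text of García-Palomares and Rodríguez (2002). Our account of it follows the CGLS paper, and some of its steps may coincide with ours.

As in the original theorem, the conclusion is stationarity. For a nonsmooth convex function it concerns only the directions in $D$, and no convergence to a local or global minimizer is asserted.
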